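\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ch}{\mathfrak{C}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A Short Proof of the Cheeger Bounds for Phase Retrieval]
{A Short Proof of the Cheeger Bounds for Stable Phase Retrieval in
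Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local stability constant of a signal measures how strongly errors in its
modulus can affect its reconstruction. F\"uhr and Getter estimated this constant
in reproducing kernel Hilbert spaces by means of a \emph{kernel Cheeger
constant}, from below for real and complex scalars and from above for real
scalars. We prove each estimate in a few lines, without auxiliary lemmas, by
reading the kernel Cheeger constant as the squared sine of an angle. The
argument applies to every closed subspace of $L^2$ and gives the optimal upper
bound. As a result, in the real case the squared stability constant and the
reciprocal Cheeger constant differ by at most one. We also give short proofs of
the comparisons with weighted and graph Cheeger constants.
\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} Phase Retrieval; Sign Retrieval; Kernel
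Cheeger Constant; Local Stability}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 42C15; 46C05;
46E22; 94A12}

\section{Introduction}\label{sec:intro}

Detectors in optics and diffraction imaging register the magnitude of a wave but
not its phase. \emph{Phase retrieval} asks whether the wave can nevertheless be
recovered, and how sensitive the recovery is to noise; see \cite{GKR} for a
survey.

In a standard model, the signals form a closed subspace $\Hcal$ of
$L^2(X)=L^2(X,\Sigma,\mu)$ over a field $\F\in\{\R,\C\}$. The principal examples
are reproducing kernel Hilbert spaces (RKHSs), such as the range of a windowed
Fourier or wavelet transform. The modulus $|F|$ determines $F\in\Hcal$ at best
up to a factor in $\T:=\{\alpha\in\F:|\alpha|=1\}$. Accordingly, the \emph{local
stability constant} $C(F)$ of $F\neq0$ is the least $C$ for which
\begin{equation}\label{eq:stability}
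 \inf_{\alpha\in\T}\norm{F-\alpha G}_2\le C\norm{|F|-|G|}_2
 \qquad\text{for all }G\in\Hcal,
\end{equation}
with $C(F):=\infty$ if there is no such $C$.

For frames in infinite dimensions, $C(F)$ is never bounded uniformly in $F$
\cite{CCD,AG}, so one looks for properties of the individual signal that govern
its size. F\"uhr and Getter introduced for this purpose the kernel Cheeger
constant $\Ch_F\in[0,1]$, which we recall in Definition~\ref{def:cheeger}. Their
main result is the following, where $0^{-1}:=\infty$.

\begin{recalledthm}[{F\"uhr--Getter \cite[Theorems 3.6 and 3.10]{FG}}]
Let $\mu$ be $\sigma$-finite, let $\Hcal$ be an RKHS with measurable kernel that
is isometrically embedded in $L^2(X)$, and let $0\neq F\in\Hcal$.
\begin{itemize}
 \item If $|F|$ determines $F$ in $\Hcal$ up to a factor in $\T$, then
 $C(F)\ge\sqrt{\Ch_F^{-1}-1}$.
 \item If $\F=\R$, then $C(F)\le2\sqrt{\Ch_F^{-1}-1}+1$.
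\end{itemize}
\end{recalledthm}

We give a simpler proof of this theorem. It is related to earlier work as
follows.
\begin{itemize}
 \item The only previous proof known to us is that of \cite{FG}. It is built
 around a test function, obtained by reversing the sign of $F$ on a set and
 projecting back onto $\Hcal$. Three lemmas \cite[Lemmas 3.4, 3.5 and 3.9]{FG}
 estimate the measurement error of this function through a block decomposition
 of a commutator, compute its distance from $\T F$, and bound the commutator by
 the measurement error of an arbitrary competitor. The upper bound combines the
 last two lemmas with a triangle inequality through the test function.

 \item For the lower bound we keep the test function of \cite{FG} and shorten
 its analysis to one inner product and the reverse triangle inequality. Our
 upper bound is proved differently. It uses no test function and no counterpart
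 of the three lemmas: we expand the squared measurement error and apply the
 Cauchy--Schwarz inequality once.

 \item Considering the set on which two real signals have opposite signs is a
 classical device. It underlies the complement property of Balan, Casazza and
 Edidin \cite{BCE} and its quantitative version \cite{BCMN}, and it is also used
 in \cite{FG}. Choosing the global sign so that this set is the lighter side of
 a Cheeger cut is a step we take from Cheng, Daubechies, Dym and Lu
 \cite[Section 4.1]{CDDL}.

 \item The use of Cheeger constants in phase retrieval goes back to Grohs and
 Rathmair \cite{GR}, who treated the Gabor transform. More recent results on
 local stability and instability for windowed Fourier transforms appear in
 \cite{APTW,BDPRT}. None of these results is needed here.
\end{itemize}

This note provides:
\begin{itemize}
 \item \textbf{A direct proof of both Cheeger bounds:} For every closed subspace
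 $\Hcal\subset L^2(X)$ and every $0\neq F\in\Hcal$ we show that
 \begin{equation}\label{eq:main}
  \Ch_F^{-1}-1\ \le\ C(F)^2\ \le\ \Ch_F^{-1},
 \end{equation}
 where the second inequality assumes $\F=\R$ (Theorems~\ref{thm:lower}
 and~\ref{thm:upper}). Since $\sqrt t\le\sqrt{t-1}+1$ for $t\ge1$, this contains
 the theorem above. The entire proof is in Section~\ref{sec:angle}. The new
 upper bound is best possible (Proposition~\ref{prop:sharp}).

 \item \textbf{Comparison with other Cheeger constants:} Independently of that
 proof, Section~\ref{sec:graph} derives the comparisons
 \cite[Corollary 3.7 and Theorem 4.6]{FG} from a single identity.
\end{itemize}

\section{The Kernel Cheeger Constant and Locally Stable Phase Retrieval}
\label{sec:angle}

Let $(X,\Sigma,\mu)$ be any measure space, let $K$ be the orthogonal projection
of $L^2(X)$ onto a closed subspace $\Hcal$, and let $0\neq F\in\Hcal$. For
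$S\in\Sigma$, write $P_S$ for multiplication by the indicator function of $S$.
We call $S$ \emph{small} if $\norm{P_SF}_2^2\le\frac12\norm{F}_2^2$.

\begin{definition}[{\cite[Definition 3.1]{FG}}]\label{def:cheeger}
With $[K,P_S]:=KP_S-P_SK$, the \emph{kernel Cheeger constant} is
\[
 \Ch_F:=\inf\left\{\frac{\norm{[K,P_S]F}_2^2}{\norm{P_SF}_2^2}\ :\
 S\text{ small},\ P_SF\neq0\right\},
\]
where an empty infimum is read as $1$.
\end{definition}

We work with the vectors $u=2P_SF$. Subtracting $u$ reverses the sign of $F$ on
$S$, so that
\begin{equation}\label{eq:flip}
 |F-u|=|F|.
\end{equation}
Since $KF=F$, we have $2[K,P_S]F=Ku-u$. Hence $\Ch_F$ is the largest
$c\in[0,1]$ such that, for every small $S$,
\begin{equation}\label{eq:angle}
 \norm{u-Ku}_2^2\ge c\norm{u}_2^2,
 \qquad\text{or equivalently}\qquad
 \norm{Ku}_2^2\le(1-c)\norm{u}_2^2 .
\end{equation}
The equivalence is Pythagoras' theorem,
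$\norm{u}_2^2=\norm{Ku}_2^2+\norm{u-Ku}_2^2$.

We begin with the lower bound, which holds over both fields.

\begin{theorem}\label{thm:lower}
Let $\F\in\{\R,\C\}$ and $0\neq F\in\Hcal$. Then
\[
 C(F)\ge\sqrt{\Ch_F^{-1}-1}.
\]
\end{theorem}

\begin{proof}
We may suppose that $C:=C(F)$ is finite. Let $S$ be small, and put $u:=2P_SF$
and $G:=F-Ku\in\Hcal$. Then
\[
 \ip{G,F}=\norm{F}_2^2-\ip{u,F}=\norm{F}_2^2-2\norm{P_SF}_2^2\ge0,
\]
so $\norm{F-\alpha G}_2^2=\norm{F}_2^2+\norm{G}_2^2-2\re(\alpha)\ip{G,F}$ is
minimal on $\T$ at $\alpha=1$. Now \eqref{eq:stability}, \eqref{eq:flip} and the
reverse triangle inequality give
\[
 \norm{Ku}_2=\norm{F-G}_2\le C\norm{|F-u|-|F-Ku|}_2\le C\norm{u-Ku}_2 .
\]
Thus $\norm{u}_2^2\le(1+C^2)\norm{u-Ku}_2^2$ for every small $S$, which means
that $\Ch_F\ge(1+C^2)^{-1}$.
\end{proof}

Over the reals, a single sign reversal matches the phase of any competitor. This
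yields the upper bound.

\begin{theorem}\label{thm:upper}
Let $\F=\R$ and $0\neq F\in\Hcal$. Then
\[
 C(F)\le\Ch_F^{-1/2}.
\]
In particular, sign retrieval is locally stable at $F$ whenever $\Ch_F>0$.
\end{theorem}

\begin{proof}
Let $G\in\Hcal$. At least one of the disjoint sets $\{FG<0\}$ and $\{FG>0\}$ is
small. Replacing $G$ by $-G$ changes neither side of \eqref{eq:stability}, so we
may suppose that $S:=\{FG<0\}$ is small. Put $u:=2P_SF$ and $h:=F-G\in\Hcal$.
Since $(F-u)G\ge0$ pointwise, \eqref{eq:flip} gives
\[
 \bigl||F|-|G|\bigr|=|(F-u)-G|=|h-u|.
\]
By $Kh=h$, the Cauchy--Schwarz inequality and \eqref{eq:angle},
\[
 2\ip{h,u}=2\ip{h,Ku}\le2\sqrt{1-\Ch_F}\,\norm{h}_2\norm{u}_2
 \le(1-\Ch_F)\norm{h}_2^2+\norm{u}_2^2 .
\]
Therefore
\[
 \norm{|F|-|G|}_2^2=\norm{h}_2^2-2\ip{h,u}+\norm{u}_2^2
 \ge\Ch_F\norm{h}_2^2=\Ch_F\norm{F-G}_2^2 .\qedhere
\]
\end{proof}

This completes the proof of \eqref{eq:main}, and hence of the theorem of F\"uhr
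and Getter.

\begin{remark}\label{rem:angle}
Write $\Ch_F=\sin^2\theta$ with $\theta\in[0,\pi/2]$. By \eqref{eq:angle},
$\theta$ is the infimum of the angles between $\Hcal$ and the nonzero vectors
$P_SF$ with $S$ small. For real scalars, \eqref{eq:main} becomes
\[
 \cot\theta\le C(F)\le\csc\theta .
\]
The upper bound expresses the symmetry of angles. The definition of $\Ch_F$ says
that $\norm{h-u}_2\ge\sin\theta\norm{u}_2$ for all $h\in\Hcal$, while stability
asks for $\norm{h-u}_2\ge\sin\theta\norm{h}_2$ for all $h\in\Hcal$. Both
statements mean that $u$ makes an angle of at least $\theta$ with $\Hcal$.
\end{remark}

\section{From Kernel to Weighted and Graph Cheeger Constants}\label{sec:graph}

In \cite{FG}, the lower bound is carried over to two other measures of
connectivity. Both transfers become short once the numerator in
Definition~\ref{def:cheeger} is written as the interaction between the two sides
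of the cut. We abbreviate $a\wedge b:=\min\{a,b\}$.

\begin{lemma}\label{lem:cut}
Every $S\in\Sigma$ satisfies
\[
 \Ch_F\bigl(\norm{P_SF}_2^2\wedge\norm{P_{S^c}F}_2^2\bigr)
 \le\norm{[K,P_S]F}_2^2=\ip{KP_SF,P_{S^c}F}.
\]
\end{lemma}

\begin{proof}
The equality follows from
\[
 \ip{KP_SF,F-P_SF}=\norm{P_SF}_2^2-\norm{KP_SF}_2^2=\norm{P_SF-KP_SF}_2^2 .
\]
The inequality holds because $S$ or $S^c$ is small and $[K,P_{S^c}]=-[K,P_S]$.
\end{proof}

The first application involves only the modulus of $F$. Let $\mu$ be
$\sigma$-finite and let $\Hcal$ be an RKHS with measurable kernel $k$, so that
$Kv(x)=\int_Xk(x,y)v(y)\dmu(y)$. Let $\omega\ge0$ be symmetric and measurable on
$X\times X$, with $|k|\le\omega$ a.e.\ and
$M:=\sup_y\int_X\omega(x,y)\dmu(x)<\infty$. Define a finite measure on
$X\times X$ by
\[
 \mathrm{d}\rho(x,y):=|F(y)|^2\,\omega(x,y)\dmu(x)\dmu(y).
\]
In this notation, the \emph{weighted kernel Cheeger constant} of \cite{FG} is
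\[
 \Ch_{F,\omega}:=\inf_S
 \frac{\rho(S\times S^c)+\rho(S^c\times S)}
      {\rho(X\times S)\wedge\rho(X\times S^c)}.
\]
Here $S$ ranges over the sets with positive denominator, and
$\Ch_{F,\omega}:=M^{-2}$ if there are none.

\begin{corollary}[{\cite[Corollary 3.7]{FG}}]\label{cor:weighted}
We have $\Ch_F\le M^2\Ch_{F,\omega}$, and hence
$C(F)^2\ge M^{-2}\Ch_{F,\omega}^{-1}-1$.
\end{corollary}

\begin{proof}
For $S,T\in\Sigma$, the inequality $2|F(x)F(y)|\le|F(x)|^2+|F(y)|^2$ and the
symmetry of $\omega$ yield
\[
 2\left|\ip{KP_SF,P_TF}\right|\le\rho(S\times T)+\rho(T\times S).
\]
Moreover, $\rho(X\times S)\le M\norm{P_SF}_2^2$. Taking $S=T=X$ shows that
$M\ge1$. Taking $T=S^c$ and using Lemma~\ref{lem:cut} shows that
$\Ch_F\le\frac M2\Ch_{F,\omega}\le M^2\Ch_{F,\omega}$, provided that some $S$
has positive denominator. Otherwise $M^2\Ch_{F,\omega}=1\ge\Ch_F$. The bound on
$C(F)$ now follows from Theorem~\ref{thm:lower}.
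\end{proof}

The second application concerns wavelet transforms. Let $A$ be a
second-countable locally compact abelian group, and let
$(\psi_\lambda)_{\lambda\in\Lambda}$ be a countable family in $L^2(A)$ with
$\sum_\lambda|\widehat{\psi}_\lambda|^2=1$ a.e. Put
$\psi_\lambda^*(x):=\overline{\psi_\lambda(-x)}$. By Plancherel's theorem,
\[
 W:L^2(A)\to L^2(A\times\Lambda),\qquad Wf(x,\lambda):=(f*\psi_\lambda^*)(x),
\]
is an isometry, where $\Lambda$ carries counting measure. We take $\Hcal$ to be
its range, so that $K=WW^*$. A signal $0\neq f\in L^2(A)$ determines a graph
$G(f)$ with vertex weights $w_\lambda:=\norm{f*\psi_\lambda}_2^2$, edge weights
$w_{\lambda,\lambda'}:=\norm{f*\psi_\lambda*\psi_{\lambda'}}_2^2$ and vertex set
$V:=\{\lambda:w_\lambda>0\}$. Its Cheeger constant is
\[
 \Ch_{G(f)}:=\inf_{\varnothing\neq T\subsetneq V}
 \frac{\sum_{\lambda\in T}\sum_{\lambda'\in V\setminus T}w_{\lambda,\lambda'}}
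 {\bigl(\sum_{\lambda\in T}w_\lambda\bigr)\wedge
  \bigl(\sum_{\lambda\in V\setminus T}w_\lambda\bigr)},
\]
with the value $1$ if $V$ is a singleton.

\begin{theorem}[{\cite[Theorem 4.6]{FG}}]\label{thm:graph}
Let $\F\in\{\R,\C\}$ and $0\neq f\in L^2(A)$. Then $\Ch_{Wf}\le\Ch_{G(f)}$, and
hence $C(Wf)^2\ge\Ch_{G(f)}^{-1}-1$.
\end{theorem}

\begin{proof}
Put $F:=Wf$. Since $\Ch_F\le1$, we may suppose that $V$ is not a singleton. Let
$\varnothing\neq T\subsetneq V$ and $S:=A\times T$. As $F$ vanishes outside
$A\times V$, the two sums in the denominator above are $\norm{P_SF}_2^2$ and
$\norm{P_{S^c}F}_2^2$. The Fourier transform of $W^*P_SF$ is
$\widehat f\,\sum_{\lambda\in T}|\widehat\psi_\lambda|^2$, and the same formula
holds with $S^c$ and $V\setminus T$ in place of $S$ and $T$. The theorems of
Plancherel and Tonelli therefore give
\[
 \ip{KP_SF,P_{S^c}F}=\ip{W^*P_SF,W^*P_{S^c}F}
 =\sum_{\lambda\in T}\sum_{\lambda'\in V\setminus T}w_{\lambda,\lambda'}.
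\]
Now apply Lemma~\ref{lem:cut} and Theorem~\ref{thm:lower}.
\end{proof}

\section{Appendix}\label{sec:app}

The following examples show that the upper bound in \eqref{eq:main} is optimal,
that the number $1$ in the lower bound cannot be decreased, and that
Theorem~\ref{thm:upper} needs real scalars. In each of them $X$ is a finite set
with counting measure, so $\Hcal$ is an RKHS.

\begin{proposition}\label{prop:sharp}
Each of the following occurs for a suitable pair $(\Hcal,F)$:
\begin{enumerate}
 \item[(a)] $\F=\R$, $\Ch_F=c$ and $C(F)^2=c^{-1}$, for any prescribed
 $c\in(0,1)$;
 \item[(b)] $C(F)^2=\Ch_F^{-1}-1<\infty$, over either field;
 \item[(c)] $\F=\C$, $\Ch_F=\frac13$ and $C(F)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $\varepsilon:=\sqrt{(1-c)/2}$ and set
\[
 F:=(\varepsilon,1,0),\qquad
 n:=\bigl(\sqrt c,\,-\varepsilon\sqrt c,\,\sqrt{1-c-c\varepsilon^2}\bigr),\qquad
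 \Hcal:=n^\perp\subset\R^3 .
\]
Then $n$ is a unit vector and $F\in\Hcal$. No small set contains the second
coordinate, so the only nonzero vector occurring in \eqref{eq:angle} is
$u=(2\varepsilon,0,0)$. It satisfies
$\norm{u-Ku}_2^2=\ip{u,n}^2=c\norm{u}_2^2$, whence $\Ch_F=c$. Put
$h:=Ku/(1-c)$ and $G:=F-h$. Since
\[
 \ip{G,F}=1+\varepsilon^2-\frac{2\varepsilon^2}{1-c}=\varepsilon^2>0,
\]
the left-hand side of \eqref{eq:stability} equals $\norm{h}_2>0$. Moreover,
$\ip{h,u}=\norm{u}_2^2=(1-c)\norm{h}_2^2$, so by \eqref{eq:flip},
\[
 \norm{|F|-|G|}_2^2\le\norm{h-u}_2^2=c\norm{h}_2^2 .
\]
Thus $C(F)^2\ge c^{-1}$, and Theorem~\ref{thm:upper} gives equality.

For (b), let $\Hcal\subset\F^2$ be the line spanned by $F:=(1,1)$. Then $C(F)=1$
and $\Ch_F=\frac12$.

For (c), let $\Hcal:=(1,1,1)^\perp\subset\C^3$ and $F:=(1,\zeta,\zeta^2)$ with
$\zeta:=e^{2\pi i/3}$. The nonempty small sets are the singletons, and each has
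quotient $\frac13$ in Definition~\ref{def:cheeger}. The vector
$\overline F\in\Hcal$ has the same modulus as $F$ and is orthogonal to it, so
$C(F)=\infty$.
\end{proof}

\end{document}
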